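# Knightian Analysis of the VCG Mechanism in Restricted Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *Knightian player* knows only a set of candidates for his own valuation, any two of which differ by at most $\delta$ on each subset of the goods. Chiesa, Micali and Zhu showed that, with $m$ goods and unrestricted valuations, the VCG mechanism can lose $(2^m-3)\delta$ in social welfare when such players choose undominated strategies.

We prove that the loss becomes far larger when valuations and reports are both restricted to one of several standard complement-free classes. For gross substitutes, VCG guarantees *no positive fraction* of the maximum social welfare, for any $\delta>0$, already with two players and three goods. For submodular valuations its worst-case loss is $2^{\Theta(2^m)}\delta$, and for XOS and subadditive valuations it is $2^{2^{\Theta(m)}}\delta$.

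The lower bounds hold for every tie-breaking rule, and need only one player who is uncertain about the value of one good. The upper bounds assume that ties are broken by a fixed priority order. Under such an order, accepting all monotone reports brings the loss back to $O(m2^m\delta)$.

# 1 Introduction

In [CMZ15], Chiesa, Micali and Zhu analyze the Vickrey mechanism for $m$ identical goods, when marginal values are non-increasing and each is known within $\delta$. They prove that it loses at most $2m\delta$ in undominated strategies. In [CMZ14a] they prove that, for unrestricted combinatorial auctions, the VCG mechanism can lose $(2^m-3)\delta$. The conference paper [CMZ14b] contains this $\Omega(2^m\delta)$ bound and a geometric characterization of the undominated strategies. To our knowledge, no loss of larger order has been published for VCG.

One may hope that VCG does better on the classes between these two settings. The valuations of [CMZ15] are the symmetric gross-substitutes valuations, and for gross substitutes VCG avoids its best-known defects [AM02].

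In this report, we prove that it does much worse. Let the candidate valuations and the permitted reports range over the same class, as in any direct mechanism. For $n\ge2$ players and $m\ge4$ goods, the worst-case loss in undominated strategies satisfies the following bounds.

| Class | Lower bound (any tie-breaking) | Upper bound (priority tie-breaking) |
|---|---|---|
| OXS, gross substitutes | unbounded, even for $m=3$ | none exists |
| submodular | $2^{2^{m-2}-2}\,\delta$ | $4m\,2^{2^m+m}\,\delta$ |
| XOS | $2^{2^{\lfloor m/2\rfloor}-4}\,\delta$ | $4m\,(m+1)^{m2^m}\,\delta$ |
| subadditive | $2^{2^{\lfloor m/2\rfloor}-4}\,\delta$ | $4m\,2^{2^m+m}\,\delta$ |
| monotone | | $4m\,2^m\,\delta$ |

With ten goods, the bound of [CMZ14a] is $1021\,\delta$, while ours for submodular valuations is $2^{254}\delta$. The reason for the difference is that restricting the reports also removes the reports that would have dominated a bad one.

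**Related work.** Restricting reports to a class that contains the true valuations creates no new Nash or ex-post equilibria in VCG, by Milgrom's outcome-closure criterion [Mil10, DFP11]. Our results show that Knightian undominated strategies behave differently. The equilibrium losses studied in [DHS13] have another source: there, the true valuations may be impossible to report.

We borrow two devices from [CMZ14a]: a 'witness' opponent who leaves only two subsets in play, and an ordering of the subsets by cardinality. In that paper, each comparison of two subsets adds $\delta$ to a player's error. Here the inequalities defining the class double the error at each step or, for gross substitutes, prevent its correction altogether. The latter effect exploits the known fact that gross substitutes are not closed under addition (see [BP20]). Our upper bounds adapt the proximity argument of [CGST86]. The one for monotone reports is in the spirit of the characterization in [CMZ14b], and is included for contrast.

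# 2 Model

There are $n\ge2$ players and a set $[m]$ of distinct goods. An allocation is a partition $A=(A_0,A_1,\dots,A_n)$ of $[m]$, where player $i$ receives $A_i$ and $A_0$ stays unsold. A player with valuation $\theta_i$ has utility $\theta_i(A_i)$ minus his price.

Every valuation $f:2^{[m]}\to\mathbb R_{\ge0}$ in this report is monotone and has $f(\varnothing)=0$. We denote by $\mathsf{MON}$ the set of all of them. The *marginals* of $f$ are the numbers $f(g\mid S)\stackrel{\text{def}}{=}f(S\cup\{g\})-f(S)$ for $g\notin S$. Its *second differences* are the numbers $f(g\mid S\cup\{g'\})-f(g\mid S)$ for distinct $g,g'\notin S$. We abbreviate $\{a,b\}$ to $ab$, and write $\mathbf 1[\cdot]$ for an indicator. A valuation $f$ is

- *additive* ($\mathsf{ADD}$) if $f(S)=\sum_{g\in S}f(g)$;
- $\mathsf{OXS}$ if, in some bipartite graph between goods and 'slots' with non-negative weights, $f(S)$ is the maximum weight of a matching that uses only goods of $S$;
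- *submodular* ($\mathsf{SM}$) if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$, or equivalently if no second difference is positive;
- *gross substitutes* ($\mathsf{GS}$) if it is submodular and, for all $S$ and all distinct $a,b,c\notin S$,
$$f(S\cup bc)+f(S\cup a)\le\max\big\{f(S\cup ac)+f(S\cup b),\ f(S\cup ab)+f(S\cup c)\big\}\,;\tag{2.1}$$
- $\mathsf{XOS}$ if it is a pointwise maximum of finitely many additive valuations;
- *subadditive* ($\mathsf{SA}$) if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$.

This definition of $\mathsf{GS}$ is equivalent to the original one of [KC82], by [RGP02]. The classes form a chain [LLN06]:
$$\mathsf{ADD}\subseteq\mathsf{OXS}\subseteq\mathsf{GS}\subseteq\mathsf{SM}\subseteq\mathsf{XOS}\subseteq\mathsf{SA}\subseteq\mathsf{MON}.$$

## 2.1 Knightian Valuation Uncertainty

We use the model of [CMZ14a], over a class $\Theta$ with $\mathsf{ADD}\subseteq\Theta\subseteq\mathsf{MON}$.

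**Definition 2.1.** *In a* $\Theta$-auction, *each player $i$ knows a non-empty* candidate set *$K_i\subseteq\Theta$ containing his true valuation, and knows nothing about his opponents. His pure strategies, or* reports, *are the elements of $\Theta$.*

**Definition 2.2.** *A product $K=K_1\times\dots\times K_n$ is* $\delta$-approximate *if $|\theta_i(S)-\theta_i'(S)|\le\delta$ for all players $i$, all $\theta_i,\theta_i'\in K_i$, and all $S\subseteq[m]$.*

## 2.2 Social Welfare, the VCG Mechanism, and Knightian Dominance

**Social welfare.** For a profile $\theta$, let $\mathrm{SW}(\theta,A)\stackrel{\text{def}}{=}\sum_i\theta_i(A_i)$ and $\mathrm{MSW}(\theta)\stackrel{\text{def}}{=}\max_A\mathrm{SW}(\theta,A)$. The social welfare of an outcome is that of its allocation.

**The VCG mechanism.** Given reports $v\in\Theta^n$, $\mathsf{VCG}$ selects an allocation $A$ maximizing $\mathrm{SW}(v,A)$. It charges player $i$ the price $\mathrm{MSW}(v_{-i})-\sum_{j\ne i}v_j(A_j)$. Unless we say otherwise, the tie-breaking rule is arbitrary, and may be randomized. *Priority tie-breaking* selects the first maximizer in a fixed linear order of the allocations.

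**Knightian undominated strategies.** A possibly mixed strategy $\sigma_i$ *dominates* a report $v_i$, relative to $K_i$, if

(1) for all $\theta_i\in K_i$ and $v_{-i}\in\Theta^{n-1}$, the expected utility of $\sigma_i$ is at least that of $v_i$, and

(2) for some $\theta_i\in K_i$ and $v_{-i}\in\Theta^{n-1}$, it is strictly greater.

We denote by $\mathsf{UD}_i(K_i)$ the set of undominated reports, and by $\mathsf{UD}(K)$ the product of these sets.

We call player $i$ *exact* if $K_i=\{\theta_i\}$. In this case $\theta_i\in\mathsf{UD}_i(K_i)$, because VCG is truthful.

# 3 Results

In our lower bounds, player 1 has two candidate valuations, which differ only in the value of one good. All other players are exact and report truthfully. Players $3,\dots,n$ have the zero valuation.

**Theorem 1.** *Let $m\ge3$ and $\mathsf{OXS}\subseteq\Theta\subseteq\mathsf{GS}$. For all $\delta,\eta,V>0$, the $\Theta$-auction has a $\delta$-approximate $K$ and a profile $v\in\mathsf{UD}(K)$ such that*
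$$\forall\theta\in K\qquad \mathrm{SW}\big(\theta,\mathsf{VCG}(v)\big)\le\eta\quad\text{and}\quad\mathrm{MSW}(\theta)\ge V .$$

**Theorem 2.** *Let $m\ge4$ and $\delta>0$. In each case below, the $\Theta$-auction has a $\delta$-approximate $K$ and a profile $v\in\mathsf{UD}(K)$ for which the stated bounds hold for all $\theta\in K$.*

*(a) If $\Theta=\mathsf{SM}$, then* $\ \mathrm{SW}\big(\theta,\mathsf{VCG}(v)\big)\le\mathrm{MSW}(\theta)-2^{2^{m-2}-2}\,\delta$.

*(b) If $\mathsf{SM}\subseteq\Theta\subseteq\mathsf{SA}$, then* $\ \mathrm{SW}\big(\theta,\mathsf{VCG}(v)\big)\le\mathrm{MSW}(\theta)-2^{2^{\lfloor m/2\rfloor}-4}\,\delta$.

*(c) If $\mathsf{SM}\subseteq\Theta\subseteq\mathsf{SA}$, then* $\ \mathrm{SW}\big(\theta,\mathsf{VCG}(v)\big)\le m^3\,2^{-m/2}\cdot\mathrm{MSW}(\theta)$ *and* $\ \mathrm{MSW}(\theta)\ge2^{2^{\lfloor m/4\rfloor}}\delta$.

Part (c) shows that, for large $m$, almost all of the welfare can be lost even when $\delta$ is a doubly exponentially small fraction of it.

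**Theorem 3.** *Let $m\ge2$, and let VCG use priority tie-breaking. In the $\Theta$-auction, for all $\delta$-approximate $K$, all $v\in\mathsf{UD}(K)$, and all $\theta\in K$,*
$$\mathrm{SW}\big(\theta,\mathsf{VCG}(v)\big)\ge\mathrm{MSW}(\theta)-4\min\{n,m\}\,\Gamma\,\delta,\qquad
\Gamma=\begin{cases}2^m&\text{if }\Theta=\mathsf{MON},\\ 2^{2^m+m}&\text{if }\Theta\in\{\mathsf{SM},\mathsf{SA}\},\\ (m+1)^{m2^m}&\text{if }\Theta=\mathsf{XOS}.\end{cases}$$

Thus the exponent in Theorem 2(a) is optimal up to a factor $4+o(1)$. For $\mathsf{XOS}$ and $\mathsf{SA}$ we determine only that the loss is doubly exponential. Since $\mathsf{GS}=\mathsf{SM}$ when $m=2$, Theorem 1 does not extend to two goods. Finally, the bound for $\mathsf{MON}$ also covers candidate sets inside $\mathsf{GS}$ or $\mathsf{SM}$. So a seller improves his guarantee by accepting reports that he knows to be false.

## 3.1 A Comparison Lemma

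The following lemma drives both lower bounds. Suppose that, for some candidate valuation, a report understates $S$ at least as much as $T$. Then a dominating report must raise $S$ at least as much as $T$. We call $S$ and $T$ *incomparable* if neither contains the other.

**Lemma 3.1.** *Let $\sigma$ dominate $v_1$ relative to $K_1$. Let $\theta_1\in K_1$, and let $S,T$ satisfy $(\theta_1-v_1)(S)\ge(\theta_1-v_1)(T)$. Assume one of the following.*

*(i) $S$ and $T$ differ in exactly one good, and all marginals of $v_1$ and $\theta_1$ are positive.*

*(ii) $S$ and $T$ are incomparable and $\mathsf{SM}\subseteq\Theta$. Moreover, for some $\kappa>0$, all marginals of $v_1$ lie in $[\kappa,(1+\frac1m)\kappa]$ and all marginals of $\theta_1$ are at least $\kappa$.*

*Then $\sigma$-almost every report $v_1'$ satisfies $(v_1'-v_1)(S)\ge(v_1'-v_1)(T)$.*

*Proof.* For a monotone set function $p$ with $p(\varnothing)=0$, define
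$$w(U)\stackrel{\text{def}}{=}p([m])-p([m]\setminus U).$$
If $p$ is additive then $w\in\mathsf{ADD}$, and if $p$ is supermodular then $w\in\mathsf{SM}$. Let player 2 report $w$ and the remaining opponents report zero. Then, on any report $f$ of player 1, VCG gives him a set $U$ maximizing $f(U)-p(U)$, and charges him $p(U)$.

Let $\tau\stackrel{\text{def}}{=}v_1(S)-v_1(T)$, and fix $G>\max\{v_1([m]),\theta_1([m])\}$. For every $t<\tau$ sufficiently close to $\tau$, we construct $p$ such that $w\in\Theta$, $p(S)-p(T)=t$, and
$$\text{for }f\in\{v_1,\theta_1\},\text{ every maximizer of }f-p\text{ is }S\text{ or }T.\tag{3.1}$$

**Case (i).** Write $\{S,T\}=\{B,B\cup\{g\}\}$. Let $p$ be additive, with price $0$ for each good of $B$, price $|t|$ for $g$, and price $G$ for each other good. The number $\tau$ is positive if $g\in S$ and negative otherwise. Since $t$ has the same sign, $p(S)-p(T)=t$.

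A set not contained in $B\cup\{g\}$ is worse than $\varnothing$. A subset of $B\cup\{g\}$ that misses a good of $B$ is strictly improved by adding that good. This proves (3.1).

**Case (ii).** Let $X=S\setminus T$ and $Y=T\setminus S$. Both are non-empty, so $|X|<m$ and
$$\tau\le(1+\tfrac1m)\kappa|X|-\kappa|Y|<\kappa|X| .$$
Symmetrically, $\tau>-\kappa|Y|$. Hence we can write $t=\alpha|X|-\beta|Y|$ with $\alpha,\beta\in[0,\kappa)$. Define
$$p(U)\stackrel{\text{def}}{=}\alpha|U\cap X|+\beta|U\cap Y|+G\,|U\setminus(S\cup T)|+G\,|U\cap X|\cdot|U\cap Y| .$$
This function is monotone and supermodular, and $p(S)-p(T)=t$.

A set contained in neither $S$ nor $T$ costs at least $G$, and so is worse than $\varnothing$. On the subsets of $S$, the function $p$ is additive and each good costs less than $\kappa$. So every proper subset of $S$ is strictly worse than $S$. The same holds for $T$. This proves (3.1).

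In both cases, $\theta_1(S)-\theta_1(T)\ge\tau>t$. So $S$ is the unique maximizer of both $v_1-p$ and $\theta_1-p$. The report $v_1$ therefore obtains $S$, and under $\theta_1$ every other set gives strictly lower utility.

By condition (1) of dominance, $\sigma$ obtains $S$ with probability one. Thus $S$ maximizes $v_1'-p$ for almost every $v_1'$, and in particular $v_1'(S)-v_1'(T)\ge t$. Letting $t$ increase to $\tau$ along a sequence proves the lemma. $\square$

Each proof below applies the lemma finitely many times, so its conclusions hold simultaneously for almost every $v_1'$.

## 3.2 Proof of Theorem 1

Fix three goods $a,b,c$, and let $\varepsilon=\min\{\delta,\eta/(3m)\}$. Define $K_1\stackrel{\text{def}}{=}\{\theta_1^+,\theta_1^-\}$ and $v_1$ by
$$\begin{aligned}
\theta_1^+(S)&\stackrel{\text{def}}{=}2\varepsilon|S|+V\cdot\mathbf 1[S\cap ab\ne\varnothing],\\
\theta_1^-(S)&\stackrel{\text{def}}{=}\theta_1^+(S)-\varepsilon\cdot\mathbf 1[c\in S],\\
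v_1(S)&\stackrel{\text{def}}{=}2\varepsilon|S|-\varepsilon\cdot\mathbf 1[ac\subseteq S].
\end{aligned}$$
Player 1 is certain that obtaining one of $a,b$ is worth more than $V$. Nevertheless, he reports at most $2\varepsilon$ for each good.

All three functions have positive marginals, and have the form $\sum_{g\in S}\alpha_g+\beta\cdot\mathbf 1[S\cap Z\neq\varnothing]$ with $\alpha_g,\beta\ge0$. (For $v_1$, take $Z=ac$, $\beta=\alpha_a=\alpha_c=\varepsilon$, and $\alpha_g=2\varepsilon$ otherwise.) Every such function is in $\mathsf{OXS}$. Indeed, give each good $g$ a private slot of weight $\alpha_g$, and join each $g\in Z$ to one shared slot with weight $\alpha_g+\beta$.

**Claim 3.2.** $v_1\in\mathsf{UD}_1(K_1)$.

*Proof.* Suppose that $\sigma$ dominates $v_1$. Draw $v_1'$ from $\sigma$, and let $d=v_1'-v_1$. The amounts by which $v_1$ understates the two candidates are
$$u^+(S)=V\cdot\mathbf 1[S\cap ab\ne\varnothing]+\varepsilon\cdot\mathbf 1[ac\subseteq S]\qquad\text{and}\qquad u^-(S)=u^+(S)-\varepsilon\cdot\mathbf 1[c\in S].$$
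If $S$ and $T$ differ in one good, and either $u^+$ or $u^-$ takes the same value on both, then Lemma 3.1(i) gives $d(S)=d(T)$.

Adding a good outside $\{a,b,c\}$ does not change $u^+$. Adding $c$ does not change $u^+$ when $a$ is absent, and does not change $u^-$ when $a$ is present. So $d(S)$ depends only on $S\cap ab$.

Next, $u^+(a)=u^+(ab)=u^+(b)>u^+(\varnothing)$. Lemma 3.1(i) then gives $d(a)=d(ab)=d(b)\ge d(\varnothing)=0$. Therefore, almost surely,
$$v_1'(S)=v_1(S)+t\cdot\mathbf 1[S\cap ab\neq\varnothing]\qquad\text{for some }t\ge0 .$$

But $v_1'\in\mathsf{GS}$, and inequality (2.1) at $S=\varnothing$ reads
$$6\varepsilon+2t\le\max\{5\varepsilon+2t,\ 6\varepsilon+t\}.$$
This forces $t=0$. So $v_1'=v_1$ almost surely, which contradicts condition (2) of dominance. $\square$

Let player 2 be exact and additive, with value $3\varepsilon$ for each good. All marginals of $v_1$ are at most $2\varepsilon$, so VCG gives every good to player 2. The social welfare is $3m\varepsilon\le\eta$. On the other hand, both candidates of player 1 value good $a$ above $V$. This proves Theorem 1. ∎

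## 3.3 Proof of Theorem 2

We first design the amount $u(S)$ by which player 1 understates each set $S$, and then build a report around it. Say that two goods $g,g'$ *interact* in $u$ if $u(g\mid S\cup\{g'\})\neq u(g\mid S)$ for some $S$ containing neither. This relation is symmetric. Fix two goods $a$ and $b$.

**Definition 3.3.** *A* ladder *for $u\in\mathsf{MON}$ is a sequence of pairs of sets $(P_j,Q_j)_{j=1}^N$, with unions $R_j=P_j\cup Q_j$, such that*

- *(L1) $P_1=\{a\}$, $Q_1=\{b\}$, and $R_N=[m]$;*
- *(L2) $u(P_j)=u(Q_j)=2^{j-1}\delta$ and $u(R_j)=2^j\delta$;*
- *(L3) for $j<N$, each of $P_{j+1}$ and $Q_{j+1}$ is equal to, or incomparable with, $R_j$;*
- *(L4) no good of $P_j\setminus Q_j$ interacts with a good of $Q_j\setminus P_j$.*

*The ladder is* disjoint *if $P_j\cap Q_j=\varnothing$ for all $j$.*

Suppose that $u$ has a ladder. Let $H\ge\delta$ be an upper bound on the second differences of $u$, and let $q(S)$ be the number of interacting pairs inside $S$. Define $K_1\stackrel{\text{def}}{=}\{\theta_1^+,\theta_1^-\}$ and $v_1$ by
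$$v_1(S)\stackrel{\text{def}}{=}(m^2+m)H|S|-Hq(S),\qquad\theta_1^+\stackrel{\text{def}}{=}v_1+u,\qquad\theta_1^-(S)\stackrel{\text{def}}{=}\theta_1^+(S)-\delta\cdot\mathbf 1[a\in S].\tag{3.2}$$

The marginals of $v_1$ lie in $[(m^2+1)H,(m^2+m)H]$. Hence those of $\theta_1^+$ and $\theta_1^-$ are at least $m^2H$. So the conditions on marginals in Lemma 3.1 hold with $\kappa=m^2H$.

All three functions are submodular. For a non-interacting pair, their second differences vanish. For an interacting pair, those of $v_1$ equal $-H$ and those of $u$ are at most $H$.

**Claim 3.4.** *Suppose that $\Theta=\mathsf{SM}$, or that the ladder is disjoint and $\mathsf{SM}\subseteq\Theta\subseteq\mathsf{SA}$. Then $v_1\in\mathsf{UD}_1(K_1)$.*

*Proof.* Suppose that $\sigma$ dominates $v_1$. Draw $v_1'$ from $\sigma$, and let $d=v_1'-v_1$. Everything below holds almost surely.

Since $\theta_1^+-v_1=u$ is monotone, Lemma 3.1(i) shows that $d$ is monotone. In particular $d\ge d(\varnothing)=0$.

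By (L4), every interacting pair inside $R_j$ lies inside $P_j$ or inside $Q_j$. Hence
$$v_1(R_j)+v_1(P_j\cap Q_j)=v_1(P_j)+v_1(Q_j).$$
The report $v_1'$ satisfies the same relation with $\le$ in place of equality. This follows from submodularity in the first case of the claim, and from subadditivity and disjointness in the second. Subtracting, and using $d(P_j\cap Q_j)\ge0$, we get
$$d(R_j)\le d(P_j)+d(Q_j).\tag{3.3}$$

We now prove by induction that $d(R_j)\le0$ for all $j$.

The function $\theta_1^--v_1$ vanishes on both $\varnothing$ and $\{a\}$, so Lemma 3.1(i) gives $d(a)\le0$. (This is the only use of the second candidate.) Since $u(a)=u(b)$, Lemma 3.1(ii) gives $d(b)\le d(a)$. By (3.3), $d(R_1)\le0$.

Assume that $d(R_j)\le0$ and $j<N$. By (L2), $u$ takes the same value on $R_j$, $P_{j+1}$ and $Q_{j+1}$. By (L3) and Lemma 3.1(ii), both $d(P_{j+1})$ and $d(Q_{j+1})$ are at most $d(R_j)\le0$. By (3.3), $d(R_{j+1})\le0$.

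Thus $d([m])\le0$. Since $d$ is monotone and non-negative, it vanishes identically. This contradicts condition (2) of dominance. $\square$

The next claim converts an understated marginal into lost welfare.

**Claim 3.5.** *Let $B=[m]\setminus\{b\}$, and suppose that $\mu\stackrel{\text{def}}{=}u(b\mid B)>0$. Against a suitable exact additive player 2, the report $v_1$ causes a welfare loss of at least $\mu/2$ under both candidates in $K_1$.*

*Proof.* Let player 2 value $b$ at $v_1(b\mid B)+\mu/2$, and every other good at $0$. Since $v_1$ has positive marginals, VCG gives $B$ to player 1 and $b$ to player 2. Under either candidate, the marginal value of $b$ to player 1 is $v_1(b\mid B)+\mu$. So giving him all the goods would increase the welfare by $\mu/2$. $\square$

It remains to construct long ladders.

### Proof of part (a)

Let $N=2^{m-2}$. List the subsets of $[m]\setminus\{a,b\}$ by non-decreasing cardinality, as $X_1=\varnothing,X_2,\dots,X_N$. Define
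$$u(S)\stackrel{\text{def}}{=}2^{j-1}\delta\cdot|S\cap\{a,b\}|\qquad\text{when }S\setminus\{a,b\}=X_j .$$
This function is monotone, because $X_j\subsetneq X_{j'}$ implies $j<j'$.

Let $P_j=X_j\cup\{a\}$ and $Q_j=X_j\cup\{b\}$. Properties (L1) and (L2) are immediate, and (L4) holds because $a$ and $b$ do not interact. For (L3), each of $P_{j+1},Q_{j+1}$ misses one of the goods $a,b\in R_j$. Each also contains a good outside $R_j$, because $X_{j+1}\not\subseteq X_j$.

Take $H=u([m])$ in (3.2). By Claim 3.4, $v_1$ is undominated in the $\mathsf{SM}$-auction. Here $\mu=2^{N-1}\delta$, so Claim 3.5 gives a loss of at least $2^{N-2}\delta$. This proves (a).

### Proof of parts (b) and (c)

Fix an integer $k$ with $1\le k\le m/2$, and let $M=2^k-1$ and $r=m-2k$. Split the goods into a set $I\ni a$ of size $k$, a set $J\ni b$ of size $k$, and further goods $c_1,\dots,c_r$.

List the subsets of $I$ by non-decreasing cardinality, as $X_0=\varnothing$, $X_1=\{a\},\dots,X_M=I$. List those of $J$ in the same way, as $Y_0=\varnothing$, $Y_1=\{b\},\dots,Y_M=J$. Let $x_0=0$ and $x_j=2^{j-1}\delta$ for $j\ge1$. Define
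$$u(S)\stackrel{\text{def}}{=}x_j+x_{j'}+\sum_{h:\,c_h\in S}x_{M+h}\qquad\text{when }S\cap I=X_j\text{ and }S\cap J=Y_{j'} .$$
This function is monotone. Two goods can interact only if both lie in $I$ or both lie in $J$. The marginals of such goods lie in $[0,x_M]$, so we may take $H=x_M$ in (3.2).

Consider the following $M+r$ pairs of disjoint sets:
$$(P_j,Q_j)=(X_j,Y_j)\quad(1\le j\le M),\qquad(P_{M+h},Q_{M+h})=(R_{M+h-1},\{c_h\})\quad(1\le h\le r).$$
Properties (L1) and (L4) are immediate, and (L2) follows from $x_{j+1}=2x_j$ for $j\ge1$.

For (L3), first let $j<M$. The set $X_{j+1}$ misses the non-empty set $Y_j$, and is not contained in $X_j$. So it is incomparable with $R_j$, and likewise for $Y_{j+1}$. If $j\ge M$, then $P_{j+1}=R_j$ and $Q_{j+1}$ is a singleton outside the non-empty set $R_j$.

We thus have a disjoint ladder. By Claim 3.4, $v_1$ is undominated whenever $\mathsf{SM}\subseteq\Theta\subseteq\mathsf{SA}$.

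For (b), take $k=\lfloor m/2\rfloor$. Then $\mu\ge x_M-x_{M-1}=2^{M-2}\delta$. Claim 3.5 gives a loss of at least $2^{M-3}\delta=2^{2^k-4}\delta$.

For (c), take $k=\lfloor m/4\rfloor$, so that $r\ge m/2$. Let player 2 be exact and additive, with value $2m^2H$ for each good. This exceeds every marginal of $v_1$, so he wins all the goods. The social welfare is
$$2m^3H=m^3\,2^M\delta .$$
Both candidates of player 1 value $[m]$ at no less than $u([m])=2^{M+r}\delta$. So the realized fraction of the maximum social welfare is at most $m^32^{-r}\le m^32^{-m/2}$. Also $\mathrm{MSW}(\theta)\ge2^{M+r}\delta\ge2^{2^k}\delta$. This proves Theorem 2. ∎

## 3.4 Proof of Theorem 3

We represent $\Theta$ by a cone
$$C=\{x\in\mathbb R^D:\ \ell(x)\ge0\text{ for all }\ell\in\mathcal F\},$$
where $\mathcal F$ is a finite set of integer linear forms. A vector $x$ has a coordinate $x(S)$ for each non-empty $S$, and possibly some auxiliary coordinates. We set $x(\varnothing)=0$. Deleting the auxiliary coordinates must map $C$ onto $\Theta$.

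Let $\mathcal L$ consist of $\mathcal F$, all coordinate forms, and all forms $x(S)-x(T)$. Let $\Delta$ be the largest absolute value of a minor of the matrix with rows $\mathcal L$. Each of our classes has a representation with $D\Delta\le\Gamma$:

- For $\mathsf{MON}$, take $D=2^m-1$ and the monotonicity inequalities. Each row has at most one $+1$, at most one $-1$, and no other non-zero entry. The matrix is totally unimodular, so $\Delta=1$.
- For $\mathsf{SM}$, add the submodular inequalities for incomparable sets. For $\mathsf{SA}$, add instead the subadditive inequalities for disjoint non-empty sets, which suffice given monotonicity. Each row has Euclidean norm at most $2$, so Hadamard's inequality gives $\Delta\le2^D$.
- For $\mathsf{XOS}$, use auxiliary coordinates $x_{S,g}\ge0$ for $g\in S$. Require $\sum_{g\in S}x_{S,g}=x(S)$ and $\sum_{g\in S\cap T}x_{S,g}\le x(T)$ for all $S,T$. Then $D\le m2^m$, and each row has norm at most $\sqrt{m+1}$. So $D\Delta\le D(m+1)^{D/2}\le(m+1)^D$.

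**Claim 3.6.** *If $v_i\in\mathsf{UD}_i(K_i)$ and $\theta_i\in K_i$, then $|\theta_i(S)-v_i(S)|\le2D\Delta\delta$ for all $S$.*

*Proof.* Suppose not. We construct a report that dominates $v_i$.

Choose $x,y\in C$ representing $v_i$ and $\theta_i$, and let $z=y-x$. Consider the cone of all $\gamma\in\mathbb R^D$ such that, for every $\ell\in\mathcal L$,
$$\ell(z)\ge0\Rightarrow\ell(\gamma)\ge0\qquad\text{and}\qquad\ell(z)\le0\Rightarrow\ell(\gamma)\le0 .$$
It contains $z$, and it is pointed because $\mathcal L$ contains the coordinate forms. By Carathéodory's theorem, $z=\sum_s\lambda_s\gamma_s$ with at most $D$ terms, where $\lambda_s>0$ and each $\gamma_s$ spans an extreme ray.

Each $\gamma_s$ solves $D-1$ independent equations $\ell=0$ with $\ell\in\mathcal L$. By Cramer's rule, we may scale it to be an integer vector with entries of absolute value at most $\Delta$. For each $\ell$, no two of the numbers $\ell(\gamma_s)$ have opposite signs. Hence
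$$\lambda_s|\ell(\gamma_s)|\le|\ell(z)|\qquad\text{for all }s\text{ and all }\ell\in\mathcal L.\tag{3.4}$$

By assumption, $|z(S_0)|>2D\Delta\delta$ for some $S_0$. So some term $\lambda\gamma$ of the sum has $\gamma(S_0)\ne0$ and $\lambda>2\delta$. Fix $0<\varepsilon<\lambda-2\delta$, and define
$$v_i'(S)\stackrel{\text{def}}{=}v_i(S)+\varepsilon\gamma(S).$$

*The report $v_i'$ belongs to $\Theta$.* Let $\ell\in\mathcal F$. If $\ell(\gamma)\ge0$, then $\ell(x+\varepsilon\gamma)\ge\ell(x)\ge0$. Otherwise, (3.4) gives $\ell(x+\varepsilon\gamma)\ge\ell(x+z)=\ell(y)\ge0$. So $x+\varepsilon\gamma\in C$.

*Whenever $v_i'$ changes the allocation, it is strictly better.* Fix $v_{-i}$ and any candidate $\tilde\theta_i\in K_i$. Let $A$ and $A'$ be the allocations under $v_i$ and $v_i'$. Write $T=A_i$ and $S=A_i'$. Let $W$ and $W'$ be the opponents' total reported values in $A$ and $A'$. By optimality,
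$$v_i(T)+W\ge v_i(S)+W'\qquad\text{and}\qquad v_i'(S)+W'\ge v_i'(T)+W.\tag{3.5}$$
Adding these gives $\gamma(S)\ge\gamma(T)$.

If $\gamma(S)=\gamma(T)$, both inequalities are tight. Then $A$ and $A'$ are both optimal under both reports, and priority tie-breaking gives $A=A'$. The price of player $i$ is then unchanged too.

Otherwise $\gamma(S)-\gamma(T)\ge1$. By (3.4), and since $K$ is $\delta$-approximate,
$$(\tilde\theta_i-v_i')(S)-(\tilde\theta_i-v_i')(T)\ge(\lambda-\varepsilon)\big(\gamma(S)-\gamma(T)\big)-2\delta>0 .$$
Together with the second inequality of (3.5), this gives $\tilde\theta_i(S)+W'>\tilde\theta_i(T)+W$. That is, $v_i'$ yields strictly higher utility.

*The allocation changes for some $v_{-i}$.* Since $v_i'\ne v_i$, we have $v_i'(g\mid B)\ne v_i(g\mid B)$ for some $B$ and $g\notin B$. Let one opponent report an additive valuation that is $0$ on the goods of $B$, strictly between these two marginals on $g$, and larger than $\max\{v_i([m]),v_i'([m])\}$ on each other good. Let the remaining opponents report zero. By monotonicity, player $i$ receives $g$ under the report with the larger marginal, and does not receive it under the other.

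So $v_i'$ dominates $v_i$, a contradiction. $\square$

Finally, let $A$ be the allocation of $\mathsf{VCG}(v)$, and let $A^*$ be optimal for $\theta$. Since $\mathrm{SW}(v,A)\ge\mathrm{SW}(v,A^*)$,
$$\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,A)\le\sum_i(\theta_i-v_i)(A_i^*)-\sum_i(\theta_i-v_i)(A_i).$$
Each sum has at most $\min\{n,m\}$ non-zero terms. By Claim 3.6, each term has absolute value at most $2\Gamma\delta$. This proves Theorem 3. ∎

# References

[AM02] Lawrence M. Ausubel and Paul R. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 1(1), 2002.

[BP20] Eric Balkanski and Renato Paes Leme. On the construction of substitutes. *Mathematics of Operations Research*, 45(1), 2020.

[CGST86] William Cook, Albertus M. H. Gerards, Alexander Schrijver, and Éva Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

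[CMZ14a] Alessandro Chiesa, Silvio Micali, and Zeyuan Allen Zhu. Knightian analysis of the VCG mechanism in unrestricted combinatorial auctions. arXiv:1403.6410, 2014.

[CMZ14b] Alessandro Chiesa, Silvio Micali, and Zeyuan Allen Zhu. Knightian self uncertainty in the VCG mechanism for unrestricted combinatorial auctions. In *ACM Conference on Economics and Computation*, 2014.

[CMZ15] Alessandro Chiesa, Silvio Micali, and Zeyuan Allen Zhu. Knightian analysis of the Vickrey mechanism. *Econometrica*, 83(5):1727–1754, 2015.

[DFP11] Paul Dütting, Felix Fischer, and David C. Parkes. Simplicity-expressiveness tradeoffs in mechanism design. arXiv:1102.3632, 2011.

[DHS13] Paul Dütting, Monika Henzinger, and Martin Starnberger. Valuation compressions in VCG-based combinatorial auctions. arXiv:1310.3153, 2013.

[KC82] Alexander S. Kelso and Vincent P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50(6):1483–1504, 1982.

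[LLN06] Benny Lehmann, Daniel Lehmann, and Noam Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2):270–296, 2006.

[Mil10] Paul Milgrom. Simplified mechanisms with an application to sponsored-search auctions. *Games and Economic Behavior*, 70(1):62–70, 2010.

[RGP02] Hans Reijnierse, Anita van Gellekom, and Jos A. M. Potters. Verifying gross substitutability. *Economic Theory*, 20(4):767–776, 2002.
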